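\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tML}{\widehat{\tau}_{\mathrm{ML}}}
\newcommand{\tMML}{\widehat{\tau}_{\mathrm{MML}}}

\begin{document}

\title{An Elementary Proof of the Bias Theorem for\\
MML Probabilistic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood underestimates the residual variance in probabilistic
principal component analysis. Makalic and Schmidt showed that the minimum
message length estimator has a first-order bias of the opposite sign, which
is smaller for moderate latent dimensions. We give a short, self-contained
proof of their theorem, including its $O(N^{-2})$ remainders. The difference
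between the two estimators is read directly from a factorised form of the
estimating equations. The expectations are then reduced, by interpolation, to
the mean of a polynomial in the sample covariances. The proof uses neither
eigenvalue perturbation series nor concentration inequalities, and it does not
need the signal eigenvalues to be distinct.
\end{abstract}

\section{Introduction}

Probabilistic principal component analysis (PCA)~\cite{TB99} describes
independent observations $\mathbf y_1,\ldots,\mathbf y_N\in\mathbb R^K$ by a
low-rank signal in isotropic noise:
\begin{equation}
\label{eqn:model}
\mathbf y_n\sim\mathcal N(\bm\mu,\bm\Sigma),
\qquad
\bm\Sigma=\mathbf A\mathbf A^{\top}+\tau\mathbf I_K .
\end{equation}
The mean $\bm\mu$ is unknown, $\tau>0$ is the residual variance, and the
loading matrix $\mathbf A\in\mathbb R^{K\times J}$ has rank $J$, with
$1\leq J<K$. We write the eigenvalues
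$\bm\eta=(\eta_1,\ldots,\eta_K)^\top$ of $\bm\Sigma$ as
\[
\eta_j=\tau(1+\rho_j)\quad(j\leq J),
\qquad
\eta_k=\tau\quad(k>J),
\]
where $\rho_1\geq\cdots\geq\rho_J>0$ are the signal-to-noise ratios.

Sampling pushes the signal and noise eigenvalues apart, so the maximum
likelihood estimate of $\tau$ tends to be too small. This effect was
quantified by Lawley~\cite{Lawley56} for fixed $K$, and by Passemier, Li and
Yao~\cite{PLY17} in high dimensions. Makalic and Schmidt~\cite{MS22} derived
an alternative estimator from the Wallace--Freeman minimum message length
approximation, MML87~\cite{WF87}. Their main theorem
\cite[Theorem~1]{MS22} gives the bias of both estimators up to $O(N^{-2})$.
They study the bias of MML87 estimators more generally in~\cite{MS26}.

The proof in~\cite{MS22}, which is the only one we know, takes Lawley's
expansion of the mean sample eigenvalues as given. It then solves a
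$(J+1)$-dimensional score equation locally, checks that the solution lies on
the correct branch, and identifies it with the estimator through a uniqueness
lemma. Expectations are obtained from the smoothness of simple eigenvalues and
a Wishart concentration inequality. In this paper we replace all of these
steps, including the appeal to Lawley, by two short lemmas.
\begin{itemize}
\item The estimating equations say that each fitted eigenvalue equals its
maximum likelihood value times an explicit factor close to one. Existence of
the estimate, a global bound and the first-order correction all follow from
this (Lemma~\ref{lem:mml}).

\item A linear combination of sample eigenvalues, with equal weights on tied
population eigenvalues, differs from the trace of a fixed polynomial in the
sample covariance by an error of fourth order. This holds for every sample, so
its mean comes from elementary moments (Lemma~\ref{lem:mean}).

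\item No eigenvalue is ever differentiated. The assumption in~\cite{MS22}
that the signal eigenvalues are distinct can therefore be dropped.
\end{itemize}

Several ingredients have earlier sources. The estimating equations and the
correction term in Lemma~\ref{lem:mml} are due to~\cite{MS22}. So are the
root bound and the sign-change argument, which appear there in the
high-dimensional analysis together with a limiting form of our factorisation.
We rederive what we use. The formula in Lemma~\ref{lem:mean} is Lawley's,
written so as to allow ties. Such formulas are usually obtained from
perturbation series; see~\cite{Nadler08,Wahl19}. Isolating part of a spectrum
with a matrix function is a standard device, as is the link between matrix
functions and Hermite interpolation~\cite[Ch.~1]{Higham08}.
Koltchinskii~\cite{Kolt24} analyses the bias of smooth trace functionals by
Taylor expansion. Taking the function to be a polynomial makes that expansion
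a finite algebraic identity.

Section~\ref{sec:model} defines the estimators and Section~\ref{sec:mml}
compares them for a given sample. Section~\ref{sec:bias} states the theorem,
Section~\ref{sec:discussion} discusses the scope of the method, and the
Appendix completes the proof.

\section{Estimators for the PCA model}
\label{sec:model}

Throughout, $K$, $J$ and $\bm\eta$ are fixed, the index $j$ runs over
$1,\ldots,J$, and
\[
m=K-J,\qquad C=m+1,\qquad D=K(J+1)-J,\qquad a=N+K-1 .
\]
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.
Constants in $O(\cdot)$ depend on neither $N$ nor the sample, and the
threshold implied by ``large $N$'' does not depend on the sample.

\subsection{Maximum likelihood}

Let $\mathbf s=(s_1,\ldots,s_K)^\top$ list, in decreasing order, the
eigenvalues of
\[
\mathbf S=\frac1N\sum_{n=1}^N
(\mathbf y_n-\overline{\mathbf y})(\mathbf y_n-\overline{\mathbf y})^\top .
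\]
We take $N>K$ and ignore the null event $s_K=0$. The maximum likelihood
estimate of the residual variance is~\cite{TB99}
\[
\tML=u=\frac1m\sum_{k>J}s_k .
\]

\subsection{The MML87 codelength}

For a candidate residual variance $t>0$ and loading strengths $x_j>0$, the
codelength of~\cite{MS22} is, apart from an additive constant,
\begin{equation}
\label{eqn:codelength}
I(t,\mathbf x)=\frac{Nm-D}{2}\log t+\frac{Nmu}{2t}
+\frac12\sum_{j}\left\{(N+J-2)\log(t+x_j)+\frac{Ns_j}{t+x_j}
+C\log x_j\right\}.
\end{equation}
Since $N+J-2+C=a$, the equation $\partial I/\partial x_j=0$ can be written
\begin{equation}
\label{eqn:loading}
Ns_j=(t+x_j)(a+Ct/x_j).
\end{equation}
Multiplied by $x_j$, this is a quadratic whose roots have product $Ct^2/a$.
It has two distinct positive roots for every $j$ exactly when $t$ lies in
\[
\mathcal T=\left(0,\ \frac{Ns_J}{(\sqrt a+\sqrt C)^2}\right).
\]
From now on $x_j=x_j(t)$ denotes the larger root. The concentrated codelength
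is $I^{\mathrm{conc}}(t)=I(t,\mathbf x(t))$, and a \emph{regular MML87
estimate} is a local minimiser of $I^{\mathrm{conc}}$ in $\mathcal T$. As
in~\cite{MS22}, we let $\tMML$ be the regular estimate if there is one, and
set $\tMML=u$ if there is none. The minimiser is in fact unique
\cite[Lemma~1]{MS22}, but we do not use this: our proof applies to any
measurable choice.

\section{The MML correction to the residual variance}
\label{sec:mml}

For $t\in\mathcal T$ put $r_j=t/x_j$. Because $\partial I/\partial x_j=0$, the
derivative of $I^{\mathrm{conc}}$ is $\partial I/\partial t$, and the $j$-th
term in braces in \eqref{eqn:codelength} has partial derivative $-C/x_j$ with
respect to $t$. Together with \eqref{eqn:loading}, this gives
\begin{align}
s_j&=(t+x_j)\left[1+\frac{K-1+Cr_j}{N}\right],
\label{eqn:signal}\\
H(t):=\frac{2t^2}{Nm}\,\frac{dI^{\mathrm{conc}}}{dt}
&=t\left[1-\frac{D+C\sum_jr_j}{Nm}\right]-u .
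\label{eqn:noise}
\end{align}
If the square brackets were equal to one, $H(t)=0$ would return the maximum
likelihood values $t=u$ and $x_j=s_j-u$. To measure the difference, define
\[
\mathbf e=\mathbf s-\bm\eta,
\qquad
\delta=\frac{\tau}{4}\min(1,\rho_J),
\qquad
g(\mathbf s)=\frac um\Bigl(D+C\sum_j\frac{u}{s_j-u}\Bigr).
\]
On the ball $\|\mathbf e\|\leq\delta$ we have $u\geq3\delta$ and
$s_j-u\geq2\delta$, so the rational function $g$ is smooth there.

\begin{lem}
\label{lem:mml}
For large $N$, every sample satisfies $u\leq\tMML\leq2u$. If also
$\|\mathbf e\|\leq\delta$, then a regular estimate exists and
\begin{equation}
\label{eqn:correction}
\tMML=u+\frac{g(\mathbf s)}{N}+O(N^{-2}).
\end{equation}
\end{lem}

\begin{proof}
The larger root of \eqref{eqn:loading} exceeds the geometric mean
$t\sqrt{C/a}$ of the two roots, so $0<r_j<\sqrt{a/C}$. Both square brackets
are therefore $1+O(N^{-1/2})$, uniformly over all samples and all
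$t\in\mathcal T$. For large $N$ the bracket in \eqref{eqn:noise} lies in
$(1/2,1)$, so every zero of $H$ lies in $(u,2u)$. This proves the first claim.

Now let $\|\mathbf e\|\leq\delta$. The right endpoint of $\mathcal T$ is
$s_J+O(N^{-1/2})$, so $[u,u+\delta]\subset\mathcal T$ for large $N$. Moreover
$H(u)<0$ and $H(u+\delta)=\delta+O(N^{-1/2})>0$. The minimum of
$I^{\mathrm{conc}}$ over $[u,u+\delta]$ is thus attained in the interior, and
a regular estimate exists.

At any zero $t$ of $H$, equations \eqref{eqn:signal} and \eqref{eqn:noise}
give
\[
t=u+O(N^{-1/2}),\qquad x_j=s_j-u+O(N^{-1/2}).
\]
Hence $x_j\geq\delta$ and $r_j=O(1)$. Both brackets are then $1+O(N^{-1})$,
so the two displayed errors improve to $O(N^{-1})$. Finally, $H(t)=0$ reads
$t=u+t(D+C\sum_jt/x_j)/(Nm)$, and substituting the improved values on the
right gives \eqref{eqn:correction}.
\end{proof}

\section{Fixed dimension: first-order bias}
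\label{sec:bias}

The following is Theorem~1 of~\cite{MS22}, with ties among the signal
eigenvalues now permitted. Write $R=\sum_j\rho_j^{-1}$.

\begin{theorem}
\label{thm:bias}
In model \eqref{eqn:model}, fix $1\leq J<K$, $\tau>0$ and
$\rho_1\geq\cdots\geq\rho_J>0$. As $N\to\infty$,
\begin{align}
\E(\tML-\tau)&=-\frac{\tau}{N}(J+1+R)+O(N^{-2}),
\label{eqn:bias:ml}\\
\E(\tMML-\tau)&=\frac{\tau}{N(K-J)}(J^2+R)+O(N^{-2}).
\label{eqn:bias:mml}
\end{align}
The leading term is negative in \eqref{eqn:bias:ml} and positive in
\eqref{eqn:bias:mml}. The latter has the smaller absolute value exactly when
$(K-J)(J+1+R)>J^2+R$, which is always the case if $K-J\geq J$.
\end{theorem}

\begin{proof}[Proof (sketch)]
Choose a polynomial $\phi$ that agrees to third order with $(z-\tau)/m$ at
$z=\tau$, and with zero at each signal eigenvalue. Then $u-\tau$ equals
$\tr\phi(\mathbf S)$ up to a fourth-order error, and the first two moments of
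$\mathbf S$ give \eqref{eqn:bias:ml}. The same device shows that the linear
part of $g(\mathbf s)-g(\bm\eta)$ has mean $O(N^{-1})$. By
Lemma~\ref{lem:mml}, MML87 therefore adds $g(\bm\eta)/N$ to the bias, which
gives \eqref{eqn:bias:mml}. The Appendix supplies every step.
\end{proof}

\paragraph{Equal signal strengths}
When all $\rho_j$ equal $\rho$, the leading biases are
$-\tau(J+1+J/\rho)/N$ and $\tau J(J+1/\rho)/\{N(K-J)\}$. The main simulation
design of~\cite{MS22} has equal strengths, a case that the original theorem
excludes for $J>1$.

\section{Discussion}
\label{sec:discussion}

The proof separates the two sources of bias. For maximum likelihood,
estimating the mean contributes $-\tau/N$, and the $j$-th signal direction
contributes $-\tau(1+\rho_j^{-1})/N$ through its sample covariances with the
noise directions. Covariances between two signal directions have coefficient
zero, which is why ties are harmless. MML87 then adds a correction that is
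deterministic to first order and can be found by algebra alone.

As in the original theorem, the remainders are for a fixed population
covariance. We do not claim that they are uniform in $K$ or in the signal
strengths. The second-order coefficients and the distributional and
high-dimensional results of~\cite{MS22} are separate statements and are not
treated here.

\appendices
\section{Proofs}

Rotate the coordinates so that $\bm\Sigma=\operatorname{diag}(\bm\eta)$, and
put $\bm\Delta=\mathbf S-\bm\Sigma$. The indices $i,k$ run over
$1,\ldots,K$. We use three textbook facts.
\begin{itemize}
\item \emph{Wishart representation}~\cite[Sec.~3.1]{Muirhead82}:
$N\mathbf S=\sum_{n=1}^{N-1}\mathbf z_n\mathbf z_n^\top$ with independent
$\mathbf z_n\sim\mathcal N(\mathbf 0,\bm\Sigma)$.
\item \emph{Weyl's inequality}~\cite[Sec.~III.2]{Bhatia97}:
$|e_i|=|s_i-\eta_i|\leq\|\bm\Delta\|$ for every $i$.
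\item \emph{Hermite interpolation}: a polynomial of degree less than $4q$ can
be given any values and any first three derivatives at $q$ distinct points.
\end{itemize}

\subsection{Linear combinations of sample eigenvalues}

The Wishart representation gives
\begin{equation}
\label{eqn:moments}
\E\Delta_{ii}=-\frac{\eta_i}{N},
\qquad
\E\Delta_{ik}^2=\frac{N-1}{N^2}\,\eta_i\eta_k\quad(i\neq k),
\qquad
\E M(\bm\Delta)=O(N^{-2}),
\end{equation}
where $M$ is any fixed monomial of degree $p\geq3$ in the entries of
$\bm\Delta$. The first two formulas are immediate. The third is the usual
count for moments of a sample mean. Write
$N\bm\Delta=\sum_{n<N}(\mathbf z_n\mathbf z_n^\top-\bm\Sigma)-\bm\Sigma$ and
expand $N^pM(\bm\Delta)$. A term in which some index $n$ occurs exactly once
has mean zero. There are $O(N^{\lfloor p/2\rfloor})$ other terms, each with
bounded mean, and $\lfloor p/2\rfloor-p\leq-2$. In particular,
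$\|\bm\Delta\|^4$ and $\|\bm\Delta\|^{4K}$ have mean $O(N^{-2})$, and by
Weyl's inequality so does $\|\mathbf e\|^4$.

\begin{lem}
\label{lem:mean}
Let $c_1,\ldots,c_K$ be constants with $c_i=c_k$ whenever $\eta_i=\eta_k$.
Then
\[
\E\sum_ic_ie_i
=\frac1N\Biggl(-\sum_ic_i\eta_i
+\sum_{i,k:\,\eta_i>\eta_k}\frac{c_i-c_k}{\eta_i-\eta_k}\,\eta_i\eta_k\Biggr)
+O(N^{-2}).
\]
\end{lem}

\begin{proof}
Choose a polynomial $\phi$ of degree less than $4K$ such that, for every $i$,
\[
\phi'(\eta_i)=c_i,\qquad\phi(\eta_i)=\phi''(\eta_i)=\phi'''(\eta_i)=0 .
\]
The hypothesis makes these conditions consistent at tied eigenvalues.
Expanding each $\phi(s_i)$ about $\eta_i$ and applying Weyl's inequality
gives, for every sample,
\begin{equation}
\label{eqn:interpolation}
\tr\phi(\mathbf S)=\sum_i\phi(s_i)
=\sum_ic_ie_i+O\bigl(\|\bm\Delta\|^4+\|\bm\Delta\|^{4K}\bigr).
\end{equation}

We now expand the same trace in the entries of $\bm\Delta$. For a power
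$f(z)=z^p$, cyclicity of the trace shows that $\tr f(\bm\Sigma+\bm\Delta)$ has
constant term $\sum_if(\eta_i)$, linear part $\sum_if'(\eta_i)\Delta_{ii}$,
and quadratic part
\[
\frac p2\sum_{b=0}^{p-2}
\tr\bigl(\bm\Sigma^b\bm\Delta\bm\Sigma^{p-2-b}\bm\Delta\bigr)
=\frac12\sum_{i,k}\frac{f'(\eta_i)-f'(\eta_k)}{\eta_i-\eta_k}\,\Delta_{ik}^2 ,
\]
where the quotient means $f''(\eta_i)$ if $\eta_i=\eta_k$. By linearity these
expressions in $f$ hold for every polynomial. For $f=\phi$ they give
\begin{equation}
\label{eqn:trace}
\tr\phi(\mathbf S)=\sum_ic_i\Delta_{ii}
+\sum_{i,k:\,\eta_i>\eta_k}\frac{c_i-c_k}{\eta_i-\eta_k}\,\Delta_{ik}^2
+Q(\bm\Delta),
\end{equation}
where $Q$ is a fixed polynomial whose monomials all have degree at least
three. Equate \eqref{eqn:interpolation} and \eqref{eqn:trace}, and take
expectations using \eqref{eqn:moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

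\begin{proof}
\emph{Maximum likelihood.} Apply Lemma~\ref{lem:mean} with $c_i=0$ for
$i\leq J$ and $c_i=1/m$ for $i>J$. Only pairs with $i\leq J<k$ contribute to
the double sum, so
\[
\E(u-\tau)
=-\frac1N\Bigl(\tau+\sum_j\frac{\eta_j\tau}{\eta_j-\tau}\Bigr)+O(N^{-2}).
\]
This is \eqref{eqn:bias:ml}, because $\eta_j/(\eta_j-\tau)=1+\rho_j^{-1}$.

\emph{MML87.} Now take $\mathbf c=\nabla g(\bm\eta)$. We claim that, for large
$N$ and every sample,
\begin{equation}
\label{eqn:global}
\tMML-u=\frac{g(\bm\eta)+\mathbf c^\top\mathbf e}{N}
+O\bigl(N^{-2}+\|\mathbf e\|^4\bigr).
\end{equation}
If $\|\mathbf e\|\leq\delta$, this follows from \eqref{eqn:correction}, since
$g(\mathbf s)=g(\bm\eta)+\mathbf c^\top\mathbf e+O(\|\mathbf e\|^2)$ and
$2\|\mathbf e\|^2/N\leq N^{-2}+\|\mathbf e\|^4$. If $\|\mathbf e\|>\delta$,
Lemma~\ref{lem:mml} gives $0\leq\tMML-u\leq u\leq\tau+\|\mathbf e\|$. The left
side of \eqref{eqn:global} and the fraction on its right are then both
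$O(1+\|\mathbf e\|)=O(\|\mathbf e\|^4)$, which proves the claim.

The function $g$ is symmetric in $s_1,\ldots,s_J$ and in
$s_{J+1},\ldots,s_K$, so $c_i=c_k$ whenever $\eta_i=\eta_k$.
Lemma~\ref{lem:mean} therefore gives
$\E(\mathbf c^\top\mathbf e)=O(N^{-1})$. Taking expectations in
\eqref{eqn:global},
\[
\E(\tMML-u)=\frac{g(\bm\eta)}{N}+O(N^{-2})
=\frac{\tau(D+CR)}{Nm}+O(N^{-2}).
\]
Adding \eqref{eqn:bias:ml} and using $D+CR-m(J+1+R)=J^2+R$ proves
\eqref{eqn:bias:mml}.

The signs and the comparison criterion are read from the two leading terms.
If $m\geq J$, then $m(J+1)>J^2$ and $mR\geq R$, so the criterion is met.
\end{proof}

\end{document}
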